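# Limits of Set Identification with Common Confounders and Finitely Valued Proxies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tien (2023) allows instruments to be exogenous only given an unobserved common confounder with complete proxies, and leaves set identification open. We study this problem for a binary treatment, a binary outcome, a discrete instrument and a finitely valued proxy. With three proxy values, every nonempty compact subset of $(-1,1)$ with diameter below one is the sharp identified set of the average treatment effect for some observed distribution. Finite unions of intervals need only a finite instrument. With two proxy values, a nonempty identified set is always an interval. When the number of proxy values is unrestricted, deciding whether a finite table of probabilities allows a zero effect is complete for the existential theory of the reals. Unless $\mathsf P=\mathsf{NP}$, no polynomial-time method can guarantee valid bounds shorter than any fixed $\rho<1$, even on distributions that point identify the effect. Finally, with $6m+3$ proxy values there is a point-identifying distribution at which no uniformly valid confidence interval shrinks faster than $n^{-1/2^{m+1}}$.

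**Keywords:** Causal Inference, Instrumental Variables, Proxies, Partial Identification, Computational Complexity

## 1 Introduction

An instrument may be confounded by an unobserved variable for which the researcher has proxies. Tien (2023) shows that complete proxies reveal an index of the instrument, given which exogeneity is restored. His point identification results add a separable outcome equation or a strictly monotone first stage. Without either, he suggests bounding the causal effect and leaves the bounds to future work.

For an unconfounded instrument, the bounds form an interval and solve a linear programme (Manski, 1990; Balke and Pearl, 1997). One might hope to compute them at each value of the index and then average. This is valid, but it can lose almost all the information in the model. Completeness limits the number of latent types, which links different values of the index in a nonlinear way.

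We determine what this link can produce when treatment and outcome are binary, the instrument is discrete and the proxy has finitely many values. There are three main results.

1. We classify the closures of all identified sets of the average treatment effect. Three proxy values produce every one of them, including Cantor sets if the instrument is countably infinite. Two proxy values produce only intervals.
2. With many proxy values, deciding whether a zero effect is possible is as hard as solving systems of real polynomial equations. Unless $\mathsf P=\mathsf{NP}$, no efficient method can guarantee a fixed improvement on the width of the no-assumption bounds, even when the effect is point identified.
3. The best exponent at which a uniformly valid confidence interval shrinks can be exponentially small in the number of proxy values.

All three constructions allow a randomised encouragement, one-sided noncompliance and a threshold-crossing treatment rule.

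Several known results are close to ours. Boushehrian et al. (2026) show that sharp bounds for an unconfounded discrete instrument need exponentially many linear terms as the outcome support grows. Ghassami et al. (2023) give proxy-based bounds that do not use completeness. Penn et al. (2024) obtain disconnected identified sets when it is unknown which instruments are invalid. Duarte et al. (2024) reduce discrete causal bounds to polynomial programmes. Hardness for the theory of the reals is known for causal satisfiability (Mossé et al., 2024) and for a form of identifiability in linear structural models (Dörfler et al., 2024). In those two problems the formula or the graph is part of the input. Here the five-variable model and the estimand are fixed, and only the observed table varies.

Our geometry comes from finite mixtures and nonnegative matrix factorisation, where latent types form a simplex around the observed distributions (Cohen and Rothblum, 1993; Henry et al., 2014). The set of such simplices can be disconnected (Mond et al., 2003), and deciding whether one exists is NP-hard (Vavasis, 2009). Shitov (2016) and Dobbins et al. (2019) encode polynomial systems in factorisations and nested polytopes, and we borrow that general idea. Their theorems concern the factorisations themselves. In our model the instrument–proxy table always has a trivial factorisation, which takes the confounder to be the proxy. The task is to make one partly observed binary outcome restrict the factorisations and carry their complexity into a single average effect.

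## 2 Setup

We observe an outcome $Y\in\{0,1\}$, a treatment $A\in\{0,1\}$, an instrument $Z$ and a proxy $W$, with joint distribution $P$. The instrument takes finitely or countably many values, each with positive probability. The proxy takes $d<\infty$ values, so a vector of $k$ dummies has $d\le 2^k$. A *structure* is a joint distribution of the observed variables, binary potential outcomes $Y(0),Y(1)$ and a confounder $U$ with values in any measurable space.

**Assumption 2.1** (Common confounding model).

1. Consistency and exclusion: $Y=Y(A)$.
2. Instruments:
   - (a) Exogeneity: $Y(a)\perp Z\mid U$ for $a=0,1$.
   - (b) Index sufficiency: $U\perp Z\mid T$ for some $T=\tau(Z)$.
   - (c) Relevance: $\Pr(A=1\mid Z=z)$ is nonconstant on every level set of $\tau$.
3. Proxies:
   - (a) Exogeneity: $W\perp Z\mid U$.
   - (b) Completeness: if $g\in\mathcal L_2(U)$ and $\mathbb E[g(U)\mid W]=0$, then $g(U)=0$.

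This is assumption 2.1 of Tien (2023). Part 2(c) is his completeness of $Z$ for $(A,T)$, read as requiring both treatment values at every value of $T$.

The estimand is $\theta=\mathbb E[Y(1)-Y(0)]$. Its identified set $\Theta(P)$ collects the effects of all structures that generate $P$ and satisfy assumption 2.1. To show that our results are not caused by the weakness of that assumption, we also use a stronger one.

**Assumption 2.2** (Randomised encouragement). The instrument is $Z=(T,R)$. There are a random variable $\eta>0$ and constants $\nu_t$ such that:

1. $R$ is a fair coin, independent of $(T,U,W,\eta,Y(0),Y(1))$.
2. $(W,\eta,Y(0),Y(1))\perp T\mid U$.
3. $A=\mathbf 1\{\eta\le R\,\nu_T\}$.

Let $\Theta^+(P)\subseteq\Theta(P)$ be the identified set under both assumptions. Whenever we prove $\Theta^+(P)=\Theta(P)$, every model between the two has this same identified set.

## 3 Learning the Latent Types

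### 3.1 What completeness implies

Let $p_z\in\mathbb R^d$ be the distribution of $W$ given $Z=z$.

**Lemma 1.** *Let a structure satisfy parts 1, 2(a) and 3 of assumption 2.1. Up to null sets, $U$ takes at most $d$ values, and the vectors $K_u=\Pr(W=\cdot\mid U=u)$ are linearly independent. With $\lambda_z(u)=\Pr(U=u\mid Z=z)$ and $\mu_a(u)=\mathbb E[Y(a)\mid U=u]$,*
$$p_z=\sum_u\lambda_z(u)K_u,\qquad \mathbb E[Y(a)\mid Z=z]=\sum_u\lambda_z(u)\mu_a(u).\tag{3.1}$$
*Parts 2(b) and 2(c) then hold if and only if $\Pr(A=1\mid Z=z)$ is nonconstant on every level set of $z\mapsto p_z$.*

We call the values of $U$ *types*. The sufficiency of the index $p_Z$ is the control function argument of Nagasawa (2018) and Tien (2023, lemma 2). That argument does not use the inequalities $\lambda_z(u)\ge0$ and $0\le\mu_a(u)\le1$, which drive our results.

### 3.2 Triangular designs

For $v\in\mathbb R^d$, write $|v|=\sum_w v(w)$. A *design* is a countable family of nonzero vectors $v_t\ge0$ with weights $\omega_t>0$, such that $\bar v=\sum_t\omega_tv_t$ has $|\bar v|=1$. A distribution *follows* the design if:

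- $Z=(T,R)$ and $\Pr(T=t,W=w)=\omega_tv_t(w)$;
- $R$ is a fair coin independent of $(T,W)$, and nobody is treated when $R=0$;
- $\Pr(Y=1\mid A=0,Z,W)$ equals a constant $c_0$.

To specify $P$, it remains to say who is treated when $R=1$, and with what outcomes.

A design is *triangular* if the proxy values can be ordered so that, for each $w$, some design vector $f_w$ has $w$ as the last point of its support. Given linearly independent vectors $k_u$, we write $v=\sum_uL_u(v)k_u$ for $v$ in their span.

**Lemma 2.** *Let $P$ follow a triangular design, and take any structure for $P$ as in lemma 1. There are exactly $d$ types. They can be labelled by the proxy values so that $K_w(w)>0$ and $\operatorname{supp}K_w\subseteq\operatorname{supp}f_w$. If $k_w$ is any positive multiple of $K_w$, then $L_w(v_t)\ge0$ for all $w,t$, and there is a linear functional $\ell$ with*
$$0\le\ell(k_w)\le|k_w|,\qquad \mathbb E[Y(1)\mid T=t,R]=\frac{\ell(v_t)}{|v_t|},\qquad\theta=\ell(\bar v)-c_0.$$

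Lemma 2 rules effects out under the weak assumption. The next lemma produces structures under the strong one.

**Lemma 3.** *Let $k_u\ge0$ be linearly independent vectors whose cone contains all vectors of a design. Draw variables as follows:*

- *$\Pr(T=t,U=u)=\omega_tL_u(v_t)|k_u|$, and $W$ has distribution $k_U/|k_U|$ given $(T,U)$;*
- *$(\eta,Y(1))$, with $\eta>0$, has a conditional distribution depending only on $(U,W)$;*
- *$Y(0)\sim\mathrm{Bernoulli}(c_0)$ and the fair coin $R$ are drawn independently.*

*Put $A=\mathbf 1\{\eta\le R\nu_T\}$ and $Y=Y(A)$. The observed distribution follows the design. If $\Pr(A=1\mid T=t)>0$ for all $t$, assumptions 2.1 and 2.2 hold.*

## 4 Set Identification

### 4.1 Three proxy values

Throughout, a single point counts as an interval.

**Theorem 1** (Classification of identified sets). *For a nonempty compact $F\subseteq[-1,1]$, the following are equivalent.*

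1. *$F$ is the closure of $\Theta(P)$ for some $P$.*
2. *$F$ has diameter below one, and $F$ is an interval or lies in $(-1,1)$.*
3. *$F=\Theta(P)=\Theta^+(P)$ for some $P$ with $d=3$.*

*If such an $F$ is a union of $N$ closed intervals, the instrument in statement 3 needs at most $2N+8$ values.*

In the construction, each additional value of $T$ removes one prescribed open interval from the identified set. It does so through its proxy distribution alone.

For these distributions, the usual instrumental variable bounds given $T$ have average width $\Pr(A=0\mid R=1)$. The construction can make this width arbitrarily close to one while $F$ is a single point. So the effect can be point identified although the control function bounds are almost uninformative.

The same construction applies to proximal learning when the rank condition of Miao et al. (2018) fails among the treated.

**Corollary 1.** *Consider the model in which $Y=Y(A)$, $Y(a)\perp(A,Z)\mid U$, $W\perp(A,Z)\mid U$ and $W$ is complete for $U$. Every nonempty compact $F\subset(-1,1)$ with diameter below one is the identified set of $\theta$ for some $P$ with $d=3$.*

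### 4.2 Two proxy values

**Theorem 2** (Interval case). *Suppose the closed convex hull of $\{p_z\}$ is a simplex, as it always is when $d=2$. Then $\Theta(P)$ is empty or an interval. If $Z$ is finite, its endpoints solve two linear programmes.*

Three is therefore the smallest possible number of proxy values in theorem 1.

### 4.3 Many proxy values

With more proxy values, a small table can describe a difficult set. Consider a system of $M$ inequalities in $\xi\in[0,1]^m$,
$$q_r(\xi)=q_{r0}+\sum_{i=1}^m\big(q_{ri}\,\xi_i+q'_{ri}\,\xi_i^2\big)\ge0,\qquad r=1,\dots,M.\tag{4.1}$$
Such systems can express products. If $\zeta=(\xi_i+\xi_j)/2$ is a new variable, then
$$\xi_i\xi_j=2\zeta^2-(\xi_i^2+\xi_j^2)/2.\tag{4.2}$$

**Theorem 3** (Polynomial systems). *Let $\mathcal F\subseteq[0,1]^m$ be the possibly empty solution set of (4.1), and let $\rho\in(0,1)$. There is a distribution $P$ with $d=6m+3$ and $O(m+M)$ instrument values such that*
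$$\Theta(P)=\Theta^+(P)=\{\rho\,\xi_1:\xi\in\mathcal F\}.$$
*If $\rho$ and the coefficients are rational, then $P$ is rational and can be computed in polynomial time.*

**Corollary 2.** *For every real algebraic $\theta_0\in(-1,1)$, some finite table $P$ of rational probabilities has $\Theta(P)=\Theta^+(P)=\{\theta_0\}$.*

Some algebraic numbers cannot be written in radicals. Hence the sharp bounds cannot in general be obtained from the cell probabilities by arithmetic, roots, maxima and minima.

### 4.4 Stability

Our constructions use cells of probability zero, but the gaps in the identified set survive without them. Let $\|P-P_0\|$ be the Euclidean distance between probability tables.

**Lemma 4.** *Let $Z$ be finite. Suppose $\Theta(P_0)\ne\emptyset$ and the vectors $p_z$ span $\mathbb R^d$ under $P_0$. There are $C,b>0$ such that, for every $P$ on the same sample space and every $\theta\in\Theta(P)$,*
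$$\operatorname{dist}(\theta,\Theta(P_0))\le C\|P-P_0\|^b.$$

**Theorem 4** (Stability). *Let $F\subset(-1,1)$ be a nonempty finite union of closed intervals with diameter below one, and let $\varepsilon>0$. On some finite sample space with $Z=(T,R)$ and $d=3$, there is a nonempty set of strictly positive distributions, relatively open in $\{P:W\perp R\mid T\}$, on which $\Theta(P)$ is within Hausdorff distance $\varepsilon$ of $F$.*

## 5 Computation and Inference

### 5.1 Computing the bounds

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to deciding whether a system of polynomial equations and inequalities has a real solution. It contains $\mathsf{NP}$.

**Theorem 5** (Complexity). *Let the input be a finite table $P$ of rational probabilities.*

1. *Deciding whether $0\in\Theta(P)$ is $\exists\mathbb R$-complete, and so is deciding whether $\Theta(P)\ne\emptyset$. For each fixed $d$, both problems can be solved in polynomial time.*
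2. *For each rational $\rho\in(0,1)$, it is $\exists\mathbb R$-hard to distinguish $\Theta(P)=\{0,\rho\}$ from $\Theta(P)=\{\rho\}$, even when $\Theta^+(P)=\Theta(P)$.*

Consider a polynomial-time algorithm that always returns an interval containing $\Theta(P)$. Unless $\mathsf P=\mathsf{NP}$, part 2 forces it to return an interval of length at least $\rho$ at some point-identifying $P$. This holds for every $\rho<1$. It cannot be strengthened to any $\rho>1$, because the no-assumption bounds of Manski (1990) have length one.

### 5.2 Confidence intervals

Take $n$ independent observations on a finite sample space. A confidence set $C_n$ is *uniformly valid* if $P^n(\theta\in C_n)\ge1-\alpha$ for all $P$ and all $\theta\in\Theta(P)$.

Let $\hat P_n$ be the empirical distribution. Since $\mathbb E\|\hat P_n-P\|^2\le1/n$, the union of $\Theta(P)$ over $\|P-\hat P_n\|\le(\alpha n)^{-1/2}$ is uniformly valid. At any $P_0$ covered by lemma 4, it lies within $O_p(n^{-b/2})$ of the identified set. So some polynomial rate is attainable at these distributions. The next theorem limits its exponent.

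**Theorem 6** (Slow rates). *For every $m\ge1$ and $\rho\in(0,1)$, there is a finite $P_0$ with $d=6m+3$ and $\Theta(P_0)=\{0\}$ that satisfies the conditions of lemma 4 and has the following property. For every $n$, each uniformly valid confidence interval obeys*
$$P_0^n\Big(\operatorname{length}(C_n)\ge\rho\,(9n)^{-1/2^{m+1}}\Big)\ge\frac34-2\alpha.$$
*This remains true if coverage is required only for $\theta\in\Theta^+(P)$.*

For example, take $m=10$ and $\rho=0.99$. The proxy then has 63 values and can be coded by six dummies. With $10^{20}$ observations, every uniformly valid 95% interval is longer than $0.96$ with probability at least $0.65$.

## 6 Example: An Effect of Known Size and Unknown Sign

There are six groups $T$, and a fair coin $R$ encourages treatment. Nobody is treated without encouragement. Untreated outcomes are independent fair coins.

| Group | Share | Odds of $W=0,1,2$ | Treated if $R=1$ | $\Pr(Y=1)$ among the treated |
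|---|---|---|---|---|
| 0 | 25/40 | $1:0:0$ | one third | $1$ |
| 1 | 2/40 | $1:1:0$ | all | $1/3$ if $W=0$; $0$ if $W=1$ |
| 2 | 2/40 | $1:0:1$ | all | $2/3$ if $W=0$; $1$ if $W=2$ |
| 3 | 3/40 | $1:2:0$ | those with $W\ne0$ | $0$ |
| 4 | 3/40 | $1:0:2$ | those with $W\ne0$ | $1$ |
| 5 | 5/40 | $1:2:2$ | those with $W\ne0$ | $0$ if $W=1$; $1$ if $W=2$ |

This is the construction in the proof of theorem 1, with $G=\{1/3,2/3\}$, $\gamma=1/3$ and $\rho=c_0=1/2$. Let $x$ be the mean of $Y(1)$ in group 0, so that $\theta=x/2-1/4$. Given groups 0 to 2, group 3 implies $x\le2/3$, group 4 implies $x\ge1/3$, and group 5 excludes $1/3<x<2/3$. Hence
$$\Theta(P)=\{-1/12,\ 1/12\}.$$
The instrumental variable bounds given $T$ average to $[-17/120,\,42/120]$ and include zero. The full model excludes zero and determines the size of the effect, but not its sign.

## 7 Conclusion

With a finitely valued proxy, completeness does more than validate a control function. For binary treatments and outcomes, three proxy values allow any compact identified set that meets the elementary restrictions of theorem 1. With many proxy values, sharp identification is intractable unless $\mathsf P=\mathsf{NP}$, and inference can be extremely slow.

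These are worst-case results, although theorem 4 shows that disconnected sets are stable. They do not contradict point identification under separability or strict monotonicity, and they do not cover continuous proxies. Theorems 2 and 5 give two tractable cases: the observed proxy distributions have a simplex as their convex hull, or the number of proxy values is fixed.

## 8 Proofs

### Section 3 proofs

**Proof of lemma 1.** Completeness makes $g\mapsto\mathbb E[g(U)\mid W]$ an injective linear map into a space of dimension at most $d$. So $\sigma(U)$ is generated by at most $d$ atoms, up to null sets. For finite $U$,
$$\mathbb E[g(U)\mathbf 1\{W=w\}]=\sum_ug(u)\Pr(U=u)K_u(w).$$
Completeness is therefore equivalent to linear independence of the $K_u$. The two exogeneity conditions give (3.1).

By linear independence, $p_z$ determines $\lambda_z$, so $p_Z$ is a sufficient index. This proves the "if" statement. Conversely, if $U\perp Z\mid\tau(Z)$, then $p_z$ is a function of $\tau(z)$. Every level set of $z\mapsto p_z$ then contains a level set of $\tau$, which proves the "only if" statement. ∎

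**Proof of lemma 2.** By (3.1), $f_w/|f_w|$ is a mixture of the $K_u$. Some component with positive weight has $K_u(w)>0$. Its support lies in that of $f_w$, so $w$ is the last point of its support. The $d$ types found in this way are distinct, and lemma 1 allows no others.

Comparing coefficients in (3.1) gives
$$\lambda_{(t,r)}(w)=L_w(v_t)|k_w|/|v_t|,$$
so $L_w(v_t)\ge0$. Define $\ell$ by $\ell(k_w)=|k_w|\mu_1(w)$. The bounds on $\ell(k_w)$ and the conditional mean formula follow. Since $\Pr(T=t)=\omega_t|v_t|$, we have $\mathbb E[Y(1)]=\ell(\bar v)$. Finally, $\mathbb E[Y(0)\mid T,R]$ does not depend on $R$, and it equals $c_0$ when $R=0$. ∎

**Proof of lemma 3.** We have
$$\Pr(T=t,W=w)=\omega_t\sum_uL_u(v_t)k_u(w)=\omega_tv_t(w).$$
The remaining design conditions and all conditional independences hold by construction. Linear independence gives completeness. The treatment probability is zero at $(t,0)$ and, under the last hypothesis, positive at $(t,1)$. This gives relevance. ∎

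### Section 4.1 proofs

**Proof of theorem 1.** Statement 3 implies statement 1 trivially.

*Statement 1 implies statement 2.* By lemma 1, each level set of $z\mapsto p_z$ contains two instrument values with treatment probabilities $\pi>\pi'$. Both conditional means in (3.1) are constant on that level set. The first instrument value confines the mean of $Y(1)$ to an observable interval of length $1-\pi$. The second confines the mean of $Y(0)$ to one of length $\pi'$. Averaging $1-\pi+\pi'<1$ over the level sets shows that the diameter is below one.

Suppose $1\in F$. On the event $Y\ne A$ we have $Y(1)-Y(0)\le0$, so every structure has $\theta\le\Pr(Y=A)$. Hence $Y=A$ almost surely. In any structure, replace $(Y(0),Y(1))$ by $(0,1)$ on an independent event of probability $s$. This preserves $P$ and assumption 2.1, and changes the effect to $s+(1-s)\theta$. So $F$ is an interval. The case $-1\in F$ follows by replacing $Y$ with $1-Y$.

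*Statement 2 implies statement 3.* First let $F=[c,1]$ with $c>0$. Take $T$ constant and $W$ independent and uniform on three values. Treat a share $c$ of those with $R=1$, and set $Y=A$. By (3.1), $\mathbb E[Y(0)]=0$ and $\mathbb E[Y(1)]\in[c,1]$. Lemma 3 with one type attains every such value. Replacing $Y$ with $1-Y$ gives $[-1,-c]$.

Now let $F\subset(-1,1)$.

*Step 1: the distribution.* As $F$ has diameter below one, some $c_0\in(0,1)$ has $F+c_0\subset(0,1)$. For $\rho<1$ close enough to one, the compact set
$$G=\{x:\rho x+(1-\rho)/2-c_0\in F\}$$
lies in $(0,1)$. Choose $\gamma>0$ with $G\subseteq[\gamma,1-\gamma]$. Call the connected components of $(0,1)\setminus G$ *gaps*. For a gap $I=(s,s')$, put
$$\alpha_I=ss'/\gamma,\qquad\beta_I=(1-s)(1-s')/\gamma.$$
For every $x\in(0,1)$, direct expansion gives
$$\alpha_I\frac{\gamma}{x}+\beta_I\frac{\gamma}{1-x}-1=\frac{(x-s)(x-s')}{x(1-x)}.\tag{8.1}$$
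Taking any $x\in G$ shows that $\alpha_I+\beta_I\ge1$.

Let $e_0,e_1,e_2$ be the unit vectors. The design vectors are
$$f_0=e_0,\qquad f_1=e_0+e_1,\qquad f_2=e_0+e_2,\qquad v_I=\alpha_If_1+\beta_If_2-e_0,$$
with one $v_I$ for each gap. They are nonnegative, and the design is triangular.

Choose summable weights $\omega_I>0$ such that $\sum_I\omega_I\alpha_I$ and $\sum_I\omega_I\beta_I$ are both below $(1-\rho)/4$. Give $f_0,f_1,f_2$ the respective weights
$$\rho+\sum_I\omega_I,\qquad\frac{1-\rho}4-\sum_I\omega_I\alpha_I,\qquad\frac{1-\rho}4-\sum_I\omega_I\beta_I.$$
Then $\bar v=\rho e_0+(1-\rho)(f_1+f_2)/4$ and $|\bar v|=1$. When $R=1$, the observed data are as follows.

- At $f_0$, a share $\gamma$ is treated, all with $Y=1$.
- At $f_1$, all are treated. If $W=1$ then $Y=0$. If $W=0$ then $Y=1$ with probability $\gamma$.
- At $f_2$, all are treated. If $W=2$ then $Y=1$. If $W=0$ then $Y=0$ with probability $\gamma$.
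- At $v_I$, exactly those with $W\ne0$ are treated, and they have $Y=\mathbf 1\{W=2\}$.

*Step 2: $\Theta(P)\subseteq F$.* Apply lemma 2 to any structure. Its types can be scaled to
$$k_0=e_0,\qquad k_1=f_1-\sigma_1e_0,\qquad k_2=f_2-\sigma_2e_0\tag{8.2}$$
for some real $\sigma_1,\sigma_2$. Put $x=\ell(e_0)$. The observed outcomes give $\ell(f_1)=\gamma$ and $\ell(f_2)=2-\gamma$. Therefore
$$\theta=\rho x+(1-\rho)/2-c_0.\tag{8.3}$$
The inequalities $\ell(k_1)\ge0$, $\ell(k_2)\le|k_2|$ and $L_0(v_I)\ge0$ read
$$\sigma_1x\le\gamma,\qquad\sigma_2(1-x)\le\gamma,\qquad\alpha_I\sigma_1+\beta_I\sigma_2\ge1.\tag{8.4}$$

For the gap $(0,s')$, they give $(1-s')\sigma_2\ge\gamma\ge\sigma_2(1-x)$, so $x\ge s'>0$. The gap $(s,1)$ gives $x\le s<1$ in the same way. We may now substitute $\sigma_1\le\gamma/x$ and $\sigma_2\le\gamma/(1-x)$ in the last inequality of (8.4). By (8.1), $(x-s)(x-s')\ge0$ for every gap $(s,s')$. So $x$ lies in no gap. Hence $x\in G$ and $\theta\in F$.

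*Step 3: $F\subseteq\Theta^+(P)$.* Fix $x\in G$, and use (8.2) with $\sigma_1=\gamma/x$ and $\sigma_2=\gamma/(1-x)$. Both lie in $(0,1]$. The types are nonnegative and linearly independent, and their cone contains $f_0,f_1,f_2$. By (8.1), it contains every $v_I$.

Apply lemma 3, using an independent uniform variable $\zeta$ on $[0,1]$. Let $Y(1)$ equal $\mathbf 1\{\zeta\le x\}$ for type 0, zero for type 1 and one for type 2. Put
$$\eta=\begin{cases}1&\text{if }W\ne0,\\2&\text{if }U=0\text{ and }\zeta\le\gamma,\\3&\text{otherwise.}\end{cases}$$
Take $\nu_t=1$ at each $v_I$, $\nu_t=2$ at $f_0$, and $\nu_t=3$ at $f_1$ and $f_2$.

We check the data in step 1. The values $W=1$ and $W=2$ occur only for types 1 and 2 respectively, so their treated outcomes are correct. At $f_0$ everyone has type 0, and the treated have $\zeta\le\gamma\le x$, so $Y=1$. In $f_1=k_1+\sigma_1k_0$, the mass with $W=0$ is one, of which $\sigma_1x=\gamma$ has $Y(1)=1$. In $f_2$, likewise, the mass with $Y(1)=0$ is $\sigma_2(1-x)=\gamma$.

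The structure therefore generates $P$, and its effect is (8.3). If $F$ is a union of $N$ intervals, there are at most $N+1$ gaps and $2(N+4)$ instrument values.

Finally, $\Pr(A=0\mid R=1)\ge\rho(1-\gamma)$. This can be made arbitrarily close to one, as claimed after the theorem. ∎

**Proof of corollary 1.** Use the same design, but treat nobody at $f_0$ or at any $v_I$. Step 2 uses neither relevance nor treated outcomes at those vectors, so it still applies. In step 3, set $\nu_t=0$ there. Then $A$ is a function of $Z$, and the required conditional independences hold. ∎

### Section 4.2 proofs

**Proof of theorem 2.** Let $K'_v$ be the vertices of the simplex. They are affinely independent probability vectors, hence linearly independent. Write $p_z=\sum_v\lambda'_z(v)K'_v$.

Take any structure for $P$. The convex hull of its $K_u$ is closed and contains every $p_z$. So $K'_v=\sum_uH_{vu}K_u$ for a stochastic matrix $H$, and linear independence gives $\lambda_z(u)=\sum_v\lambda'_z(v)H_{vu}$.

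Draw $U'$ from $\lambda'_Z$, then $U$ from row $U'$ of $H$, and then the other variables from their original distribution given $(U,Z)$. This leaves the distribution of the original variables unchanged. Given $U'=v$ and $Z=z$, the proxy has distribution $K'_v$ and $Y(a)$ has mean $\sum_uH_{vu}\mu_a(u)$. Neither depends on $z$. By lemma 1, assumption 2.1 holds with $U'$ as the confounder.

We may thus fix the distribution of $(Z,U',W)$ using $P$ alone. The remaining restrictions are that the structure generates $P$ and that
$$\Pr(Y(a)=1,U'=v\mid Z=z)=\lambda'_z(v)\mu'_a(v)$$
for some numbers $\mu'_a(v)$. These restrictions and $\theta$ are linear in the cell probabilities and $\mu'$. The claims follow. ∎

### Section 4.3 proofs

**Proof of theorem 3.**

*Step 1: the distribution.* The proxy values are $+$, $-$, $*$, and the pairs $j0,j1,j2$ for $j=1,\dots,2m$. Put $\epsilon=1-\rho$. Let $e_+$ and $e_-$ be unit vectors, and let every other $e_w$ be $\epsilon$ times the corresponding unit vector. Write $\|v\|_1$ for the sum of the absolute coefficients of $v$ in the basis $(e_w)$.

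The design has four groups of vectors.

(i) The following vectors make it triangular:
$$f_\pm=e_\pm,\qquad f_*=e_*+2m\,e_+,\qquad f_{j0}=e_{j0}+e_++e_-,$$
$$f_{j1}=f_{j0}+e_{j1},\qquad f_{j2}=f_{j0}+e_{j2}.$$

(ii) Next come $s_j=e_{j0}+e_{j1}+e_{j2}$ for each $j$, and
$$h=e_*+2m(e_++e_-)+\sum_j(2e_{j0}+e_{j1}+e_{j2}).$$

(iii) The *test directions* are, for $j\le2m$, $i\le m$ and $r\le M$,
$$\mathcal G_-=\{\pm(e_{j0}+e_-),\ \pm(e_{i1}-e_{m+i,1})\},$$
$$\mathcal G_+=\{\pm(e_{m+i,0}+e_+),\ \pm(e_{i0}+e_{m+i,1}),\ g_r\},$$
where
$$g_r=q_{r0}e_++\sum_i(q_{ri}e_{m+i,1}+q'_{ri}e_{i1}).$$
Choose an integer $\kappa\ge1+2m\|g\|_1$ for all these directions. Include $\kappa(h+e_-)+g$ for each $g\in\mathcal G_+$, and $\kappa(h+e_+)+g$ for each $g\in\mathcal G_-$.

(iv) Let $S$ be the sum of all vectors so far, and let $h'=h+e_++e_-$. Include $\kappa'h'-S$, for an integer $\kappa'\ge1+2m\|S\|_1$.

Every coefficient of $h$ in the basis $(e_w)$ is at least one. The same is therefore true of each vector in (iii) and (iv).

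The design vectors sum to $\kappa'h'$. Give each the weight $\epsilon^2/(\kappa'|h'|)$, and add $\rho/2$ to the weight of $f_{m+1,1}$. Then
$$\bar v=\epsilon^2\frac{h'}{|h'|}+\frac\rho2f_{m+1,1},\qquad|\bar v|=\epsilon^2+\rho(1+\epsilon)=1.$$
Set $c_0=2\epsilon^2/|h'|\in(0,1)$. When $R=1$, the observed data are as follows.

- At $f_+$ and $f_-$, all are treated and have $Y=1$.
- At $h$, all are treated and have $Y=0$.
- Elsewhere, exactly those with $W\notin\{+,-\}$ are treated, and they have $Y=0$.

This defines $P$ whether or not (4.1) has a solution. The claims on size and rationality follow from the construction.

*Step 2: every structure yields a solution.* Apply lemma 2, scaling $k_w$ so that its coefficient on $e_w$ is one. Then $k_\pm=e_\pm$ and
$$k_{j0}=e_{j0}+x_je_++x'_je_-$$
for some $x_j,x'_j\ge0$.

Only $k_{j1}$ has mass at $j1$, and only $k_{j2}$ has mass at $j2$. Both therefore have coefficient one in $s_j$. All other coefficients are nonnegative, so $k_{j1}+k_{j2}\le s_j$ entrywise. It follows that
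$$k_{j1}=e_{j1}+c_je_{j0},\qquad k_{j2}=e_{j2}+c'_je_{j0},\qquad c_j,c'_j\ge0,\quad c_j+c'_j\le1.$$
Solving for the basis vectors gives
$$L_+(e_{j0})=-x_j,\quad L_-(e_{j0})=-x'_j,\quad L_+(e_{j1})=c_jx_j,\quad L_-(e_{j1})=c_jx'_j.\tag{8.5}$$

In the expansion of $h$, the types $*$, $j1$ and $j2$ have coefficient one, and type $j0$ has coefficient $2-c_j-c'_j\ge1$. The observed outcomes give $\ell(e_\pm)=1$ and
$$0=\ell(h)=\sum_wL_w(h)\,\ell(k_w).$$
Every term is nonnegative. Hence $L_\pm(h)=0$, and $\ell(k_w)=0$ for $w\ne\pm$. In particular, $\ell=L_++L_-$.

Since $L_\pm(h)=0$, the vectors in (iii) imply $L_+(g)\ge0$ on $\mathcal G_+$ and $L_-(g)\ge0$ on $\mathcal G_-$. By (8.5), the directions in $\mathcal G_-$ give $x'_j=1$ and $c_i=c_{m+i}$. The first two families in $\mathcal G_+$ give $x_{m+i}=1$ and $x_i=c_{m+i}$.

Put $\xi_i=c_i\in[0,1]$ for $i\le m$. Then $L_+(e_{m+i,1})=\xi_i$ and $L_+(e_{i1})=\xi_i^2$. So $q_r(\xi)=L_+(g_r)\ge0$ for every $r$, and $\xi\in\mathcal F$. Finally, $\ell(h')=2$, and (8.5) gives $\ell(f_{m+1,1})=2\xi_1$. Thus
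$$\theta=\ell(\bar v)-c_0=\rho\,\xi_1.$$

*Step 3: every solution yields a structure.* Given $\xi\in\mathcal F$, put $x_i=c_i=c_{m+i}=\xi_i$ and $x_{m+i}=1$. Define
$$k_\pm=e_\pm,\qquad k_*=e_*+\Big(2m-\sum_jx_j\Big)e_+,\qquad k_{j0}=e_{j0}+x_je_++e_-,$$
$$k_{j1}=e_{j1}+c_je_{j0},\qquad k_{j2}=e_{j2}+(1-c_j)e_{j0}.$$
These vectors are nonnegative and triangular, hence linearly independent. We check that their cone contains the design.

For (i), we have $f_\pm=k_\pm$ and
$$f_*=k_*+\Big(\sum_jx_j\Big)e_+,\qquad f_{j0}=k_{j0}+(1-x_j)e_+,$$
$$f_{j1}=k_{j1}+(1-c_j)f_{j0}+c_j(e_++e_-),$$
$$f_{j2}=k_{j2}+c_jf_{j0}+(1-c_j)(e_++e_-).$$

For (ii), we have $s_j=k_{j1}+k_{j2}$ and $h=\sum_{w\ne\pm}k_w$.

Solving for the $e_w$ shows $|L_u(e_w)|\le2m$, so $|L_u(v)|\le2m\|v\|_1$ for every $v$. For $g\in\mathcal G_+$, the vector in (iii) has coefficient $L_+(g)$ on $k_+$. By (8.5), this is zero or $q_r(\xi)\ge0$. Its other coefficients are $\kappa+L_u(g)>0$. The argument for $\mathcal G_-$ is the same. The vector in (iv) has coefficients $\kappa'-L_u(S)>0$.

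Apply lemma 3 with
$$Y(1)=\mathbf 1\{U\in\{+,-\}\},\qquad\eta=1+\mathbf 1\{W\in\{+,-\}\}.$$
Take $\nu_t=2$ at $f_+$, $f_-$ and $h$, and $\nu_t=1$ elsewhere. Only the types $\pm$ occur at $f_\pm$. They do not occur at $h$, or among people with $W\notin\{+,-\}$. So the structure generates $P$. Every design vector other than $f_\pm$ has mass outside $\{+,-\}$, so relevance holds. By the last calculation of step 2, the effect is $\rho\,\xi_1$. ∎

**Proof of corollary 2.** Replacing $Y$ with $1-Y$ changes the sign of the effect, so assume $\theta_0\ge0$. Choose a rational $\rho\in(\theta_0,1)$. The number $\theta_0/\rho$ is the only root of some rational polynomial in some rational subinterval of $[0,1]$. Introduce the powers of $\xi_1$ as variables using (4.2). The polynomial equation and the interval then form a system (4.1). Apply theorem 3. ∎

### Section 4.4 proofs

**Proof of lemma 4.** We use Łojasiewicz's inequality (Bochnak et al., 1998, corollary 2.6.7). If $f,g$ are continuous semialgebraic functions on a compact semialgebraic set, and $g$ vanishes wherever $f$ does, then $|g|^N\le C|f|$ for some positive integer $N$ and constant $C$.

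Let $\mathcal Q$ be the set of structures with $U\in\{1,\dots,d\}$ that satisfy parts 1, 2(a) and 3(a) of assumption 2.1. It is a compact set defined by polynomial equations in a probability simplex. Write $P_Q$ and $\theta_Q$ for the observed distribution and the effect of $Q\in\mathcal Q$.

If $P_Q=P_0$, the at most $d$ vectors $K_u$ span $\mathbb R^d$. So they are linearly independent, and completeness holds. Parts 2(b) and 2(c) hold by lemma 1, because $\Theta(P_0)\ne\emptyset$. Thus $\theta_Q\in\Theta(P_0)$.

By lemma 1, every structure satisfying assumption 2.1 can be recoded as an element of $\mathcal Q$. In particular, $\Theta(P_0)=\{\theta_Q:Q\in\mathcal Q,\ P_Q=P_0\}$ is semialgebraic. Apply the inequality to $f(Q)=\|P_Q-P_0\|$ and $g(Q)=\operatorname{dist}(\theta_Q,\Theta(P_0))$. ∎

**Proof of theorem 4.** Let $P_0$ be the distribution constructed for $F$ in theorem 1. Its design is finite and triangular. By lemma 4, every point of $\Theta(P)$ is within $\varepsilon$ of $F$ when $P$ is close to $P_0$.

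For the other direction, take a finite $\varepsilon/2$-net of $F$ and, for each point, the structure from step 3 of that proof. Write $V=(W,Y(0),Y(1))$. With a small independent probability $\delta>0$, replace $(A,V)$ by a uniform draw. All these structures then generate the same strictly positive distribution $P^\delta$, which is close to $P_0$ and has $W\perp R\mid T$. Their effects are multiplied by $1-\delta$. It suffices to show that each can be adjusted to every nearby $P$ with $W\perp R\mid T$, with a small change in its effect.

In one such structure, $V$ given $z$ has distribution $\sum_u\lambda_z(u)Q_u$. The $Q_u$ are strictly positive and have linearly independent $W$-margins. Let $\bar Q$ be their unweighted average. For small $\delta'>0$, replace
$$Q_u\ \text{ by }\ Q_u+\delta'(Q_u-\bar Q),\qquad\lambda_z(u)\ \text{ by }\ \frac{\lambda_z(u)+\delta'/3}{1+\delta'}.$$
The mixture is unchanged. The components remain positive with linearly independent $W$-margins, and now all weights are positive.

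For nearby $P$, keep these components and solve for the weights that reproduce $p_z$. They are positive, continuous in $P$ and functions of $t$ alone. This defines the distribution of $(Z,U,V)$.

It remains to assign treatment. For each $(z,w)$ we need a $2\times2$ table
$$D(y_0,y_1)=\Pr(A=1,V=(w,y_0,y_1)\mid z)$$
with margins
$$\sum_{y_0}D(y_0,y)=P(Y=y,A=1,W=w\mid z),$$
$$\sum_{y_1}D(y,y_1)=\Pr(Y(0)=y,W=w\mid z)-P(Y=y,A=0,W=w\mid z).$$
Both margins have total $P(A=1,W=w\mid z)$. At $P^\delta$ there is a solution with $0<D(y_0,y_1)<\Pr(V=(w,y_0,y_1)\mid z)$. The linear map from tables to margins with equal totals is onto, so such a solution exists for all nearby $P$.

Draw $A$ given $(Z,V)$ according to $D$. Relevance persists because the treatment probability is strictly higher at $(t,1)$ than at $(t,0)$. The new structure satisfies assumption 2.1 and generates $P$, and its effect is continuous in $P$. Intersect the finitely many neighbourhoods. ∎

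### Section 5 proofs

**Proof of theorem 5.**

*Upper bounds.* First check the observable relevance condition of lemma 1, which takes polynomial time. For each number $r\le d$ of types, introduce a $d\times r$ matrix $K$ with a left inverse, numbers $\mu_a(u)$, and a vector $\bar\lambda$ such that $K\bar\lambda$ is the distribution of $W$.

For each $z$, require a probability table $Q_z$ for $(U,W,A,Y(0),Y(1))$ that generates $P(\cdot\mid z)$ and satisfies
$$Q_z(U=u,W=w)=K_u(w)\,Q_z(U=u),$$
$$Q_z(U=u,Y(a)=1)=\mu_a(u)\,Q_z(U=u).$$
By lemma 1, these conditions describe the structures for $P$, and the effect is $\sum_u\bar\lambda(u)(\mu_1(u)-\mu_0(u))$. The formula has polynomial size, so both problems lie in $\exists\mathbb R$.

For fixed $d$, the existence of $Q_z$ is one fixed formula in $(K,\mu)$ and the numbers $P(\cdot\mid z)$. By the Tarski–Seidenberg theorem, it has a fixed quantifier-free equivalent. The conjunction over $z$ then has a bounded number of unknowns and bounded degree. Existential sentences of this kind are decidable in polynomial time (Renegar, 1992).

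*Hardness.* It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution with all variables in $[1/2,2]$ (Abrahamsen et al., 2022). Halving the variables and using (4.2) turns such a system into one of the form (4.1). By theorem 3, deciding whether $\Theta(P)\ne\emptyset$ is $\exists\mathbb R$-hard.

Now add a new first variable $\xi_1$. To each existing $q_r$ add $B_r\xi_1$, where $B_r$ is the sum of the absolute coefficients of $q_r$. Also impose $\xi_1^2-\xi_1\ge0$, so that $\xi_1\in\{0,1\}$. The value $\xi_1=1$ is always feasible. The value $\xi_1=0$ is feasible exactly when the original system is. Theorem 3 gives $\Theta(P)=\Theta^+(P)=\{0,\rho\}$ in that case, and $\{\rho\}$ otherwise. This proves part 2 and the hardness of deciding whether $0\in\Theta(P)$. ∎

**Proof of theorem 6.** We use the standard device of repeated squaring. For $\delta\in[0,1]$, apply theorem 3 to
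$$\xi_{i+1}-\xi_i^2\ge0\quad(i<m),\qquad\delta-\xi_m^2\ge0,$$
with the same $\kappa$ and $\kappa'$ for all $\delta$. The resulting distributions satisfy
$$\Theta(P_\delta)=\Theta^+(P_\delta)=[0,\ \rho\,\delta^{1/2^m}].$$
In particular $\Theta(P_0)=\{0\}$. The design is triangular, so lemma 4 applies to $P_0$.

The parameter $\delta$ changes only two entries of the design. It raises the coefficient of $e_+$ by $\delta$ in one vector of group (iii), and lowers it by $\delta$ in the vector of group (iv). Both coefficients are at least one at $\delta=0$. The weights and the distribution of $(R,A,Y)$ given $(T,W)$ do not change. Hence $|dP_\delta/dP_0-1|\le\delta$, and
$$\mathrm{KL}(P_\delta\,\|\,P_0)\le\chi^2(P_\delta\,\|\,P_0)\le\delta^2.$$

Take $\delta=(9n)^{-1/2}$. By Pinsker's inequality, the total variation distance between $P_\delta^n$ and $P_0^n$ is at most $\sqrt{1/18}<1/4$. The interval $C_n$ contains $\rho\,\delta^{1/2^m}$ with probability at least $1-\alpha$ under $P_\delta^n$, hence at least $3/4-\alpha$ under $P_0^n$. It contains zero with probability at least $1-\alpha$ under $P_0^n$. So with probability at least $3/4-2\alpha$ it contains both points, whose distance is $\rho\,(9n)^{-1/2^{m+1}}$. ∎
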